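# A Square-Root Law for Best Arm Identification in Cascading Bandits without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascading bandits assume that items attract a user independently. We ask what it costs to identify the $K$ most attractive of $L$ items with a guarantee that does not rely on this assumption. The cost can be polynomial even when the assumption is true. If all items are equally hard and have click probability about $w$, lists speed up identification by a factor $\min\{K,1/w\}$ when independence is assumed. Otherwise the factor is $\min\{K,1/w,\sqrt L\}$, up to logarithms. We design SieveBAI, an algorithm that is correct under arbitrary dependence. It uses a Bonferroni-type inequality to bound the bias caused by earlier clicks by an observable quantity. A lower bound shows that SieveBAI is optimal up to logarithms on every independent instance with click probabilities at most $1/2$, and on a family of dependent instances. For sparse instances with two click probabilities we determine the high-confidence complexity up to constants, and find that a squared logarithm of the gap is unavoidable.

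## 1. Introduction

A recommender system shows each user $K$ out of $L$ items. In the *cascading bandits* model (Craswell et al., 2008; Kveton et al., 2015), the user reads from the top and clicks on the first item that attracts her. Zhong, Cheung and Tan (2020) studied best arm identification (BAI) in this model, where the task is to find the $K$ items with the largest click probabilities $w(i)$. Their bounds are governed by the number of items observed per step.

Counting observations is legitimate because items attract independently. In general, a lower position is seen only by users who disliked everything above it. If two items appeal to exactly the same users, the one listed second is never clicked. Using only the first position avoids this bias but wastes the list. Under semi-bandit feedback the issue does not arise, since racing algorithms (Jun et al., 2016) need only a union bound over items. So we ask: *how many observations per step can an agent use if its guarantee must hold without independence?*

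**Main Contributions.** First, we design SieveBAI, which is correct for every joint law of attractions, and bound its time complexity on every instance (Theorem 4.1).

Second, we prove a lower bound that matches up to logarithms on independent instances with click probabilities at most $1/2$ (Theorem 4.3). Both bounds contain a new term,
$$H_1=\max_{l>K}\ \frac{\sqrt{w(K)\,[w(K+1)+\dots+w(l)]}}{(w(K)-w(l))^2},$$
where items are sorted by decreasing weight. It involves only the threshold $w(K)$ and the suboptimal items, and it can exceed the usual complexity by a factor of order $\sqrt K$. It is already necessary when the only alternative to independence is a mixture of two types of users.

Third, we find the exact order of the complexity for sparse instances with two click probabilities (Theorem 4.6). In particular, the benefit of lists disappears as the gap tends to zero.

**Literature review.** We first review work that assumes independence. Besides Zhong et al. (2020), the closest is Simchowitz et al. (2016). They give variance-aware BAI bounds for *marked* feedback, which can be obtained from cascading feedback by shuffling the list. Vial et al. (2022) showed that variance-aware confidence bounds are essential for regret in cascading bandits. Balagopalan et al. (2026) transfer the guarantee of Zhong et al. to a fixed budget, and Kaluguri and Karamchandani (2026) study noisy observations.

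Secondly, dependent attractions have been studied with the goal of maximizing the probability of a click. This is a maximum coverage problem (Radlinski et al., 2008), and Simchowitz et al. construct dependent laws that force an exhaustive search over lists. We keep the item-wise goal of Zhong et al., and our main lower bounds hold *at independent instances*. We know of no earlier bounds for this question.

Finally, we borrow several ideas. The bias is that of dependent competing risks (Tsiatis, 1975). Paying to exclude a departure from a true model is familiar from honest confidence sets (Li, 1989). Our weights are discrete versions of high-order boundary kernels (Gasser and Müller, 1979), used in the spirit of approximate inclusion–exclusion (Linial and Nisan, 1990). The outer loop of SieveBAI follows the explore-then-verify scheme of Karnin (2016).

## 2. Problem Setup

Let $1\le K<L$. The user at step $t$ is attracted by a random set $A_t\subseteq[L]$. These sets are i.i.d. with an unknown law $P$, and the *weight* of item $i$ is $w(i)=P(i\in A)$. We call $P$ a *product law* if the events $\{i\in A\}$ are independent.

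The agent, which may randomize, shows an ordered list of $K$ distinct items. It sees the first listed item that lies in $A_t$, or learns that there is none. That item and those before it (all listed items, if there is no click) are *observed*. A shorter list is shown by padding it at the end and ignoring clicks on the padding.

A set of $K$ items with the largest weights is *optimal*. Fix $\delta\in(0,1/4]$. An algorithm is *$\delta$-PAC on a class of laws* if, under each law in the class, it outputs a non-optimal set with probability at most $\delta$, and its stopping time $\mathcal T$ is a.s. finite whenever the optimal set is unique. Let $\mathbb T^*_{\rm ind}(P)$ and $\mathbb T^*_{\rm all}(P)$ be the infima of $\mathbb E_P\mathcal T$ over algorithms that are $\delta$-PAC on product laws and on all laws, respectively.

In the analysis, $w^*=w(1)\ge\dots\ge w(L)$ and $w(K)>w(K+1)$. Put
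$$\Delta_i=\begin{cases}w(i)-w(K+1),&i\le K,\\ w(K)-w(i),&i>K,\end{cases}\qquad \nu_i=\frac{\max\{w(i),w(K)\}}{\Delta_i^2},\qquad \Lambda=\log\frac e{\Delta_K}.$$
Then $1/\Delta_i\le\nu_i\le\nu_K=\nu_{K+1}$. We write $w(D)=\sum_{i\in D}w(i)$, and similarly for other vectors. The letters $c,C$ denote positive universal constants.

## 3. Algorithm

The algorithm shows random lists and gives each click a signed weight that depends on its position. For integers $b\ge2$ and $r\ge1$, let $m_0=4r^2b$ and $m=5r^2b$, and define the polynomials
$$\kappa(x)=\sum_{j=0}^{m_0-1-r}\frac{\binom{j+r-1}{r-1}\binom{m_0-1-j}{r}}{\binom{m_0+r-1}{r}}\,x^j,\qquad \omega(x)=\sum_{j=0}^{b-1}\Big(1-\frac{j+1}b\Big)x^j,$$
$$\rho=\omega\kappa,\qquad z=(1-x)^r\rho,\qquad g=1-(1-x)z.$$
Their degrees are less than $m$. For $b=1$ put $m=1$, $g=1$ and $z=0$. Coefficients are denoted $g_j,z_j,\rho_j$. One may think of $b$ as the effective list length.

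Let $D$ be a set of $k$ items. In one step, show a uniformly random ordered $m$-subset $(J_0,\dots,J_{m-1})$ of $D$. If $J_j$ is clicked, record
$$Y_i=k\,g_j\,\mathbf 1\{J_j=i\}\quad(i\in D),\qquad Z=z_j .$$
If there is no click, record zeros.

**Algorithm 1: Probe$(D,v,\epsilon,n,\alpha)$.** The inputs are a presumed bound $v$ on the weights, an accuracy $\epsilon=2^{-\ell}\le v$, an integer budget $n$ and a risk $\alpha$.

1. Set $k=|D|$, $b=\lceil kv/(n\epsilon^2)\rceil$ and $R=\log_2(8/\epsilon)$.
2. If $b\ge2$, let $r$ be the largest integer in $[1,R]$ with $5r^2b\le\min\{K,k/2\}$. Abort if there is none.
3. Take $N=n\lceil10^4\xi\rceil$ steps as above, where $\xi=\log(8L/\alpha)$. With bars denoting sample means, set
$$\operatorname{rad}(X)=\sqrt{2\,\overline{X^2}\,\xi/N}+6B\xi/N,$$
where $B=3k/b$ for $X=Y_i$ and $B=2$ for $X=Z$.
4. For each $i\in D$, return $\hat w(i)=\bar Y_i$ and
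$$\mathrm{LCB}(i)=\bar Y_i-\operatorname{rad}(Y_i),\qquad \mathrm{UCB}(i)=\bar Y_i+\operatorname{rad}(Y_i)+2\big(\bar Z+\operatorname{rad}(Z)\big).$$

A call that does not abort has $b\le k$, and hence $n\ge v/\epsilon^2\ge1/\epsilon$.

**Algorithm 2: SieveBAI$(\delta,K)$.** Let $\epsilon_\ell=2^{-\ell}$. Run rounds $s=1,2,\dots$, each with fresh samples and two stages.

*Guess.* Set $D_1=[L]$ and $v_1=1$. For phases $\ell=1,2,\dots$:

1. Call Probe$(D_\ell,v_\ell,\epsilon_\ell,2^s,1/(20s))$. If it aborts, end the round.
2. Let $K_\ell=K-\sum_{j<\ell}|F_j^+|$. Let $\hat w^+$ and $\hat w^-$ be the $K_\ell$-th and $(K_\ell+1)$-th largest estimates.
3. If $\hat w^+-\hat w^->8\epsilon_\ell$, set $\theta=(\hat w^++\hat w^-)/2$. Split $D_\ell$ into $F_\ell^+$ (estimates above $\theta$) and $F_\ell^-$ (the rest), and go to *Verify*.
4. Otherwise set $F_\ell^+=\{i:\hat w(i)>\hat w^++4\epsilon_\ell\}$ and $F_\ell^-=\{i:\hat w(i)<\hat w^--4\epsilon_\ell\}$. Remove both sets from $D_\ell$ to get $D_{\ell+1}$, and set $v_{\ell+1}=\max\{\hat w^+,0\}+5\epsilon_\ell$.

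*Verify.* For each nonempty $F_\ell^\pm$ in turn, call Probe$(F_\ell^\pm,v_\ell,\epsilon_\ell,n,4^{-s}\delta/20)$ with $n=1,2,4,\dots$ until the set passes. A set $F_\ell^+$ passes if all its LCBs exceed $\theta$. A set $F^-_\ell$ passes if all its UCBs are below $\theta$. End the round if the next call would bring the total of the budgets $n$ in this stage above $2^s$. If all sets pass, output $\bigcup_\ell F_\ell^+$.

Step 4 never removes the items that attain $\hat w^\pm$, so $1\le K_\ell<|D_\ell|$ throughout.

## 4. Main results

### 4.1 Upper bound

Call $\beta\in[0,1]^L$ an *envelope* of $P$ if $P(T\subseteq A)\le\prod_{i\in T}\beta_i$ for all $T\subseteq[L]$. For product laws and negatively associated laws, $w$ is an envelope. For a mixture of product laws, one can take $\beta_i$ to be the largest click probability of $i$ among the components. The all-ones vector is always an envelope. With $H_1$ as in Section 1, define
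$$H_0(\beta)=\nu_K+\sum_{i=1}^L\Big(\frac1K+\beta_i\Big)\nu_i,\qquad \Gamma(n)=n\Big[\log\frac1\delta+\log^2(Ln)\Big].$$

**Theorem 4.1.** *SieveBAI is $\delta$-PAC on all laws. For every law with a unique optimal set and each of its envelopes $\beta$,*
$$\mathbb E\mathcal T\le C\,\Gamma\big(\Lambda^2H_0(\beta)+\Lambda H_1\big).$$

The algorithm does not know $\beta$.

**Interpretation of the bound.** Item $i$ needs about $\nu_i$ observations. A step observes each item at most once, observes at most $K$ items, and contains at most one click. These three constraints give $H_0(w)$.

The term $H_1$ is the cost of checking that a rejected item's admirers were not intercepted higher in the list. Consider $k$ similar items and effective length $b$. Estimating their weights takes about $\nu k/b$ steps. Excluding a small group of users who click on many of them takes about $\nu b$ steps, since longer lists bury that group in more ordinary clicks. The two costs balance at $b=\sqrt k$.

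**Comparison to the independent problem.** We use the following benchmark. For $w^*\le1/K$, a high-probability bound of the same order up to logarithms follows from Simchowitz et al. (2016).

**Proposition 4.2.** *For every product law with a unique optimal set, $\mathbb T^*_{\rm ind}\le C\,\Gamma(H_0(w))$.*

### 4.2 Lower bound

**Theorem 4.3.** *For every product law with $w^*\le1/2$ and a unique optimal set,*
$$\mathbb T^*_{\rm ind}\ge c\,\frac{H_0(w)}{\log(eK)}\log\frac1\delta,\qquad \mathbb T^*_{\rm all}\ge c\Big(\frac{H_0(w)}{\log(eK)}+H_1\Big)\log\frac1\delta .$$
*The second bound holds for every algorithm that is $\delta$-PAC on mixtures of two product laws.*

The proof also applies if "optimal" means having the largest probability of a click.

The dependence on the envelope is necessary too. For $\gamma\ge1$, let $P^\gamma$ be the following law. With probability $1/\gamma$ the user is attracted to the items independently with probabilities $\gamma w(i)$, and otherwise she is attracted to nothing. It has weights $w$ and envelope $\gamma w$.

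**Corollary 4.4.** *If $\gamma w^*\le1/2$, then $\mathbb T^*_{\rm all}(P^\gamma)\ge c\big(H_0(\gamma w)/\log(eK)+H_1\big)\log(1/\delta)$.*

### 4.3 Comparison of the upper and lower bounds

Let $\tilde\Theta$ hide powers of $\log(L/\Delta_K)$. On the instances of Theorem 4.3,
$$\mathbb T^*_{\rm ind}=\tilde\Theta\big(H_0(w)\log\tfrac1\delta\big),\qquad \mathbb T^*_{\rm all}=\tilde\Theta\big((H_0(w)+H_1)\log\tfrac1\delta\big).$$
Also $H_1^2\le\nu_K\sum_{i>K}\nu_i\le KH_0(w)^2$. Thus dropping the assumption costs at most a factor $\sqrt K$, up to logarithms.

**Specialization to the case of two click probabilities.** A *two-level instance* is a product law with $K\le L/2$ items of weight $w^*\le1/2$ and $L-K$ items of weight $w'=w^*-\Delta$, where $0<\Delta\le w^*/2$. Put $\nu=w^*/\Delta^2$. Then $H_0(w)\asymp\nu(L/K+Lw^*)$ and $H_1\asymp\nu\sqrt L$, which gives the following.

**Corollary 4.5 (square-root law).** *On two-level instances,*
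$$\mathbb T^*_{\rm ind}=\tilde\Theta\Big(\frac{L\nu\log(1/\delta)}{\min\{K,1/w^*\}}\Big),\qquad \mathbb T^*_{\rm all}=\tilde\Theta\Big(\frac{L\nu\log(1/\delta)}{\min\{K,1/w^*,\sqrt L\}}\Big).$$

The price is only logarithmic when $L\ge K^2$. It reaches $\sqrt K$ at $L=2K$ and $w^*=1/L$. In the sparse regime we can also determine the logarithms.

**Theorem 4.6.** *Consider a two-level instance with $L^{-2}\le w^*\le L^{-1}$. Let $\lambda=\log(1/\Delta)/\log L$ and*
$$H=\nu\min\Big\{L,\ \sqrt L+\lambda^2\frac LK\Big\}.$$
*Then $cH\log(1/\delta)\le\mathbb T^*_{\rm all}\le C\,\Gamma(H)$, and SieveBAI attains the upper bound.*

The bounds match up to constants once $\log(1/\delta)\ge\log^2(LH)$. When $\lambda\ge\sqrt K$ we get $H=L\nu$, the cost of showing one item per step.

## 5. Proof sketch

This section states the lemmas. Complete proofs are in Appendix B.

### 5.1 Analysis of partial feedback under dependence

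Norms of polynomials refer to their coefficient sequences.

**Lemma 5.1.** *We have $\|g\|_\infty\le3/b$, $\|g\|_2^2\le4/b$, $\|z\|_\infty\le2$ and $\|z\|_2^2\le4b$. For $b\ge2$, $\rho(1)\le(4rb)^{r+1}$.*

The next lemma is the key step. Although $g$ has signed coefficients, the bias of $Y_i$ has a fixed sign, and one observable quantity bounds it for all items.

**Lemma 5.2 (sieve inequality).** *Suppose $b=1$ or $m\le k/2$. For every law and every $i\in D$,*
$$\mathbb EY_i\le w(i)\le\mathbb EY_i+2\,\mathbb EZ,\qquad \mathbb EY_i^2\le\frac{4kw(i)}b,\qquad \mathbb EZ^2\le\frac{4b\,w(D)}k .$$
*If $b\ge2$ and $\beta$ is an envelope, then $\mathbb EZ\le\big(4rb\,\beta(D)/k\big)^{r+1}$.*

### 5.2 Proof sketch of Theorem 4.1

**Concentration.** Call $n$ *adequate* for $(D,v,\epsilon)$ if Probe does not abort and $\mathbb EZ\le\epsilon/8$.

**Lemma 5.3.** *In a call that does not abort, the following hold for all $i\in D$ with probability at least $1-\alpha$.*

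1. *$\mathrm{LCB}(i)\le w(i)\le\mathrm{UCB}(i)$.*
2. *If $n$ is adequate and $\max_Dw\le v$, then $|\hat w(i)-w(i)|\le\epsilon$ and $\mathrm{LCB}(i)\ge w(i)-\epsilon$.*
3. *If in addition $n\ge\sqrt{v\,w(D)}/\epsilon^2$, then $\mathrm{UCB}(i)\le w(i)+\epsilon$.*

**Sufficient budgets.**

**Lemma 5.4.** *The budget $n$ is adequate if $n\epsilon^2/v$ is at least one of the following:*

- *(a) $k$;*
- *(b) $20\big(R^2+R^2k/K+R\beta(D)\big)$, for an envelope $\beta$;*
- *(c) $20\big(\sqrt L+r_0^2L/K\big)$ with $r_0=\lceil4R/\log_2L\rceil$, provided $P$ is a product law with $w^*\le1/L$.*

**Time complexity.** Define the deterministic quantities
$$\bar D_\ell=\{i:\Delta_i\le28\epsilon_\ell\},\quad \bar F_\ell=\{i>K:2\epsilon_\ell<\Delta_i\le28\epsilon_\ell\},\quad \bar v_\ell=w(K)+12\epsilon_\ell .$$

**Lemma 5.5.** *Let $a(D,v,\epsilon)\ge1$ be nondecreasing in $D$ and $v$, and suppose every $n\ge a(D,v,\epsilon)$ is adequate. Then $\mathbb E\mathcal T\le C\,\Gamma(n_*)$, where*
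$$n_*=\sum_{\ell\ge1:\ \bar D_\ell\ne\emptyset}\Big[a(\bar D_\ell,\bar v_\ell,\epsilon_\ell)+\epsilon_\ell^{-2}\sqrt{\bar v_\ell\,w(\bar F_\ell)}\Big].$$

### 5.3 Proof sketch of the lower bounds

**Construct instances.** For $H_1$, we add a small group of users who all like one suboptimal item $i$, and who are unusually likely to like the other hard suboptimal items. Their interest in $i$ is rarely visible unless few of those items precede it. For Theorem 4.6, we perturb the density by a multilinear polynomial of degree $O(\lambda)$. This concentrates the visible change in the first $K/\lambda^2$ positions.

**KL divergence.** In both cases a list can expose only a few candidates $i$. Averaging the divergence over $i$ gives the bound.

## 6. Summary and Future work

Under cascading feedback, independence is worth a factor of up to $\sqrt K$ in identification time, apart from logarithms. The polynomial part of this cost comes entirely from rejecting items.

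Our general bounds differ by logarithmic factors, and we have neither optimized the constants nor run experiments. Among dependent laws, we proved a matching lower bound only for the family $P^\gamma$. Finding the instance-wise complexity of an arbitrary dependent law remains open.

## A. Useful theorems

**Theorem A.1** (Audibert et al., 2009, Theorem 1). *Take $N$ i.i.d. copies of $X\in[-B,B]$, with sample variance $V=\overline{X^2}-\bar X^2$. With probability at least $1-3e^{-\xi}$,*
$$|\bar X-\mathbb EX|\le\sqrt{2V\xi/N}+6B\xi/N.$$

**Theorem A.2** (A. A. Markov). *A polynomial $f$ of degree at most $p$ satisfies $\max_{[0,a]}|f'|\le(2p^2/a)\max_{[0,a]}|f|$.*

Write $P_S$ for the law of the feedback on list $S$, and set $d=\log(1/(2.4\delta))\ge c\log(1/\delta)$.

**Theorem A.3** (Kaufmann et al., 2016, Lemma 1, with lists as arms). *Suppose $\mathbb E_P\mathcal T<\infty$ and $P_S\ll Q_S$ for all $S$. If the algorithm outputs $[K]$ with probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$, then*
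$$\mathbb E_P\sum_{t\le\mathcal T}\mathrm{KL}(P_{S_t},Q_{S_t})\ge d.$$

Termination under $Q$ is not needed. The left side is the mean of the stopped log-likelihood ratio. By Jensen's inequality, its conditional mean given $E$ is at least $\log(P(E)/Q(E))$, both for $E=\{\text{output }[K]\}$ and for the complement.

We also use $\mathrm{KL}(p,q)\le\sum_o(p(o)-q(o))^2/q(o)$. For Bernoulli laws this reads $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$.

## B. Proofs of main results

### B.1 Proof of Lemma 5.1

The case $b=1$ is trivial, so let $b\ge2$. View the formula for the coefficient of $x^j$ in $\kappa$ as a polynomial $q(j)$ of degree $2r-1$. It vanishes at $-1,\dots,-(r-1)$ and at $m_0-r,\dots,m_0-1$, and $q(-r)=(-1)^{r-1}$. Let
$$u_j=-\sum_{l=0}^r(-1)^l\binom rl q(j-l),$$
which is a polynomial in $j$ of degree less than $r$. Comparing coefficients gives
$$(1-x)^r\kappa(x)=1-u(x),\qquad u(x)=\sum_{j=0}^{m_0-1}u_jx^j .$$

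Since $1-u$ has a zero of order $r$ at $1$, we have $\sum_ju_jf(j)=f(0)$ for all polynomials $f$ of degree less than $r$. Taking $f(j)=u_j$,
$$\|u\|_2^2=u_0=1-q(0)=1-\prod_{l=0}^{r-1}\Big(1-\frac r{m_0+l}\Big)\le\frac{r^2}{m_0}=\frac1{4b}.$$

Let $M$ be the maximum of $|u_y|$ over real $y\in[0,m_0-1]$. By Theorem A.2, the derivative in $y$ has absolute value at most $2(r-1)^2M/(m_0-1)\le M/(2b)$. So $|u_y|\ge M/2$ on a closed subinterval of length $b$, which contains at least $b$ integers. Hence $bM^2/4\le1/(4b)$, and $\|u\|_\infty\le1/b$.

Put $\sigma(x)=b^{-1}\sum_{j<b}x^j$, so that $(1-x)\omega=1-\sigma$. Then
$$g=\sigma+u-\sigma u,\qquad z=\omega-\omega u.$$
We have $\|\sigma\|_1=1$, $\|\omega\|_1\le b/2$, $\|\omega\|_2^2\le b$ and $\|\omega\|_\infty\le1$. The four norm bounds now follow from $\|fu\|_p\le\|f\|_1\|u\|_p$.

Finally, Vandermonde's identity gives
$$\kappa(1)=\binom{m_0+r-1}{2r}\Big/\binom{m_0+r-1}r\le\frac{m_0^r\,r!}{(2r)!}\le(4rb)^r,$$
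and $\omega(1)\le b$. ∎

### B.2 Proof of Lemma 5.2

The probability that $J_j=i$ and that $i$ is clicked is at most $w(i)/k$. With Lemma 5.1 this gives the second moments. If $b=1$, then $\mathbb EY_i=w(i)$ and $Z=0$. So let $b\ge2$.

Let $\mathbb P_i$ denote probability conditional on $i$ not being listed. That event has probability $1-m/k\ge1/2$, so $\mathbb P_i\le2\mathbb P$. Define
$$f(j)=\mathbb P(J_0,\dots,J_{j-1}\notin A),\qquad f_i(j)=\mathbb P_i(i\in A;\ J_0,\dots,J_{j-1}\notin A).$$
For a polynomial $p$, write $p[f]=\sum_jp_jf(j)$.

Item $J_j$ is clicked with probability $f(j)-f(j+1)$. It is clicked and equals $i$ with probability $f_i(j)/k$. Since $f_i(0)=w(i)$ and $(1-x)z=1-g$,
$$\mathbb EZ=(1-g)[f],\qquad w(i)-\mathbb EY_i=(1-g)[f_i].$$

Let $E_j$ be the event that $J_0,\dots,J_{j-1}\notin A$ and $J_j,\dots,J_{j+r}\in A$. The list is exchangeable and independent of $A$ under both measures. Inclusion–exclusion therefore gives
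$$\big(x^j(1-x)^{r+1}\big)[f]=\mathbb P(E_j),\qquad \big(x^j(1-x)^{r+1}\big)[f_i]=\mathbb P_i(i\in A;\ E_j).$$
Now $1-g=(1-x)^{r+1}\rho$ and all $\rho_j\ge0$. Hence
$$0\le w(i)-\mathbb EY_i=\sum_j\rho_j\,\mathbb P_i(i\in A;\ E_j)\le2\sum_j\rho_j\,\mathbb P(E_j)=2\,\mathbb EZ .$$

Lastly, $\mathbb P(E_j)$ is at most the average of $\prod_{l\in T}\beta_l$ over the $(r+1)$-subsets $T$ of $D$. By Maclaurin's inequality this average is at most $(\beta(D)/k)^{r+1}$. Multiply by $\rho(1)$ and apply Lemma 5.1. ∎

### B.3 Proof of Lemma 5.3

Let $X$ be one of the $k+1$ recorded variables. Then $|X|\le B$ by Lemma 5.1. Since $\mathbb Ee^{X^2/B^2}\le\exp(2\mathbb EX^2/B^2)$, we have $\overline{X^2}\le2\mathbb EX^2+B^2\xi/N$ with probability at least $1-e^{-\xi}$. Combine this with Theorem A.1. With probability at least $1-4(k+1)e^{-\xi}\ge1-\alpha$, every $X$ satisfies
$$|\bar X-\mathbb EX|\le\operatorname{rad}(X)\le2\sqrt{\frac{\mathbb EX^2}{10^4n}}+\frac{8B}{10^4n}.\tag{B.1}$$
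Part 1 now follows from Lemma 5.2.

The right side of (B.1) is at most $\epsilon/16$ if $\mathbb EX^2\le8n\epsilon^2$ and $B\le3n\epsilon$. In part 2, both conditions hold for $Y_i$, because $k/b\le n\epsilon^2/v$ and $\max\{w(i),\epsilon\}\le v$. The bias of $Y_i$ is at most $\epsilon/4$, which proves part 2.

In part 3, $B=2\le3n\epsilon$. Either $Z=0$, or $2\le b\le2kv/(n\epsilon^2)$ and
$$\mathbb EZ^2\le\frac{8v\,w(D)}{n\epsilon^2}\le8n\epsilon^2 .$$
So $\mathrm{UCB}(i)\le w(i)+\epsilon/8+2(\epsilon/8+\epsilon/8)\le w(i)+\epsilon$. ∎

### B.4 Proof of Lemma 5.4

Any budget with $b=1$ is adequate, which covers (a). Otherwise $b\le2kv/(n\epsilon^2)$.

Under (b), this gives $5R^2b\le\min\{k,K\}/2$ and $4Rb\,\beta(D)/k\le1/2$. So $r=R$, and $\mathbb EZ\le2^{-R}=\epsilon/8$ by Lemma 5.2.

Under (c), it gives $b\le\sqrt L/10$ and $5r_0^2b\le\min\{k,K\}/2$. So $r$ exists and $r\ge\min\{r_0,R\}$. Since $r^2b\le L/10$, we have $rb\le L^{3/4}/10$. Lemma 5.2 with $\beta=w$ gives $\mathbb EZ\le(0.4\,L^{-1/4})^{r+1}\le2^{-R}$. ∎

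### B.5 Proof of Lemma 5.5

Fix a round with $2^s\ge8n_*$. In any round, at most $s$ calls in *Guess* and $2^s$ calls in *Verify* take samples. So with probability at least $9/10$, given the past, the event of Lemma 5.3 holds in all of them. We show that the algorithm then stops in this round.

**The guess.** We claim by induction that at the start of phase $\ell$:

- all removed items have been classified correctly;
- $\{K,K+1\}\subseteq D_\ell\subseteq\bar D_\ell$;
- $\max_{D_\ell}w\le v_\ell\le\bar v_\ell$.

This holds for $\ell=1$. If it holds for $\ell$, the budget $2^s$ is adequate and all estimates are $\epsilon_\ell$-accurate. Order statistics are $1$-Lipschitz in the maximum norm, so
$$|\hat w^+-w(K)|\le\epsilon_\ell,\qquad|\hat w^--w(K+1)|\le\epsilon_\ell .$$

Suppose step 4 is executed. Items of $F_\ell^+$ have $w(i)>w(K)+2\epsilon_\ell$, and items of $F^-_\ell$ have $w(i)<w(K+1)-2\epsilon_\ell$. A surviving item has
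$$w(i)\le\hat w^++5\epsilon_\ell\le\hat w^-+13\epsilon_\ell\le w(K+1)+14\epsilon_\ell ,$$
and symmetrically $w(i)\ge w(K)-14\epsilon_\ell$. Thus $\Delta_i\le28\epsilon_{\ell+1}$ and $w(i)\le v_{\ell+1}\le w(K)+6\epsilon_\ell=\bar v_{\ell+1}$. This proves the claim.

As $\bar D_\ell$ is eventually empty, step 3 is executed in some phase. There all estimates are more than $4\epsilon_\ell$ from $\theta$. So the split is correct and $w(K+1)<\theta<w(K)$. Consequently, for every $\ell$, the items of $F_\ell^\pm$ are more than $2\epsilon_\ell$ from $\theta$, on the correct side. In particular $F^-_\ell\subseteq\bar F_\ell$.

**The verification.** By Lemma 5.3, $F_\ell^\pm$ passes at the latest when $n$ reaches the $\ell$-th summand of $n_*$. Doubling spends at most four times that summand on each of the two sets. The total is at most $8n_*\le2^s$, so all sets pass.

**The cost.** Round $s$ always takes at most $C2^s[\log(1/\delta)+s\log(Ls)]$ steps. Put $s_*=\lceil\log_2(8n_*)\rceil$. Round $s_*+j$ is reached with probability at most $10^{-j}$. Summing over rounds gives $\mathbb E\mathcal T\le C\,\Gamma(n_*)$. ∎

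### B.6 Proof of Theorem 4.1

By Lemma 5.3(1), under any law, all confidence bounds in all *Verify* stages are valid except with probability $\sum_s2^s4^{-s}\delta/20\le\delta$. When they are valid, any output consists of $K$ items with weights above $\theta$, while all other weights are below $\theta$. The output is then optimal.

For the time bound, a geometric sum gives, for every item $i$,
$$\sum_{\ell:\ i\in\bar D_\ell}\frac{\bar v_\ell}{\epsilon_\ell^2}\le C\Big(\frac{w(K)}{\Delta_i^2}+\frac1{\Delta_i}\Big)\le C\nu_i.\tag{B.2}$$
Every nonempty $\bar D_\ell$ contains $K$, and for these $\ell$ we have $R=\ell+3\le C\Lambda$. Take $a$ from Lemma 5.4(b). By (B.2), the terms $a(\cdot)$ in $n_*$ sum to at most $C\Lambda^2H_0(\beta)$.

If $\bar F_\ell\neq\emptyset$, let $l=\max\bar F_\ell$. Then $\Delta_l/28\le\epsilon_\ell<w(K)/2$, so $\bar v_\ell\le7w(K)$. Hence $\epsilon_\ell^{-2}\sqrt{\bar v_\ell w(\bar F_\ell)}\le CH_1$. There are at most $C\Lambda$ such terms, and Lemma 5.5 gives the bound. Since every law has an envelope, the algorithm stops a.s. whenever the optimal set is unique. ∎

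### B.7 Proof of Proposition 4.2

Replace Probe by the following routine. Let $n_0=\lceil v/\epsilon^2\rceil$, and abort if $n<n_0$. Make $N=n_0\lceil10^4\xi\rceil$ passes over $D$. In a pass, repeatedly list as many items not yet observed in that pass as possible, until all have been observed. Abort if the passes are unfinished after $n\lceil10^4\xi\rceil$ steps.

Under a product law, each pass yields independent variables $Y_i\sim\mathrm{Bern}(w(i))$. Return $\bar Y_i$ and the bounds $\bar Y_i\pm\operatorname{rad}(Y_i)$ with $B=1$. As in (B.1), these bounds are valid, with radius at most $\epsilon/16$ if $\max_Dw\le v$, except with probability $4ke^{-\xi}$.

A pass has at most $\lceil k/K\rceil$ steps without a click. By the Chernoff bound in B.3, there are at most $2Nw(D)+\xi$ clicks in total, except with probability $e^{-\xi}$. So the routine finishes if
$$n\ge4(v/\epsilon^2)\big(1+k/K+w(D)\big).$$
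The arguments of B.5 and B.6 apply with this threshold and without the square-root term. By (B.2), $n_*\le CH_0(w)$. ∎

### B.8 Proof of Theorem 4.3

Assume $\tau=\mathbb E_P\mathcal T<\infty$, and let $N_i$ be the expected number of observations of item $i$. Then
$$N_i\le\tau,\qquad\sum_iN_i\le K\tau,\qquad\sum_iw(i)N_i\le\tau,\tag{B.3}$$
where the last sum is the expected number of clicks. For a product alternative with weights $\tilde w$, Theorem A.3 reads $\sum_iN_i\,\mathrm{KL}(w(i),\tilde w(i))\ge d$.

**The term $H_0$.** For $i>K$, raise $w(i)$ to just above $w(K)$. In the limit we get $N_i\ge d\nu_i/2$. By (B.3),
$$\tau\ge cd\Big[\nu_K+\sum_{i>K}\Big(\frac1K+w(i)\Big)\nu_i\Big].\tag{B.4}$$
For $i\le K$ with $w(i)\le2w(K+1)$, lowering $w(i)$ to just below $w(K+1)$ gives $N_i\ge d\nu_i/4$, and (B.3) applies again. The other optimal items have $\nu_i\le4/w(i)$, so they contribute at most $4\nu_K+4K$ to $H_0(w)$.

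It remains to show $dK\le C\tau\log(eK)$. If $w(K)\le1/K$, then $K\le\nu_K$ and (B.4) suffices. Otherwise let $y=\max\{w(K+1),1/(2K)\}<w(K)$. For $i\le K$, move $w(i)$ to $y$ and $w(K+1)$ to just above $y$. Since $\mathrm{KL}(w(i),y)\le w(i)\log K$ and $\mathrm{KL}(w(K+1),y)\le1/K$, we get
$$d\le N_iw(i)\log K+\tau/K.$$
Summing over $i\le K$ gives $dK\le\tau\log(eK)$.

**The term $H_1$.** Fix $l>K$, and let $I=\{K+1,\dots,l\}$ and $W=w(I)$. We may assume $W>0$. If $w(K)W\ge1$, then
$$\sqrt{w(K)W}/\Delta_l^2\le w(K)W/\Delta_l^2\le\sum_{i\in I}w(i)\nu_i,$$
and (B.4) suffices.

Otherwise put $\mu=(w(K)W)^{-1/2}>1$. Let $p_j=\mu w(j)$ for $j\in I$ and $p_j=w(j)$ for $j\notin I$. These are probabilities, because $w(j)^2\le w(K)W$ on $I$. For $i\in I$, let $G^i$ be the product law with weights $p$, except that item $i$ has weight $1$. Set
$$Q^i=(1-\eta)P+\eta\,G^i,\qquad\eta=\min\{3\Delta_l,2/3\}.$$
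Under $Q^i$ the items of $[K]$ keep their weights, while $i$ has weight $(1-\eta)w(i)+\eta>w(K)$. So $[K]$ is not optimal. (Replacing $K$ by $i$ also increases the probability of a click, since $(1-\eta)(1-w(i))<1-w(K)$. This justifies the remark after the theorem.)

Fix a list $S$. Let $y_i$ be the product of $1-p_j$ over the items $j$ that precede $i$ in $S$, with $y_i=0$ if $i\notin S$. Summing over feedback outcomes $o$,
$$\mathrm{KL}(P_S,Q^i_S)\le\eta^2\sum_o\frac{(G^i(o)-P(o))^2}{Q^i(o)}.$$

If $G^i(o)\le\mu P(o)$, the summand is at most $3\mu|G^i(o)-P(o)|$, because $Q^i\ge P/3$. These outcomes contribute at most $6\mu$. They include every outcome other than a click on $i$, since $w\le p\le\mu w$.

For a click on $i$, we have $G^i(o)=y_i$ and $P(o)\ge y_iw(i)$, so $Q^i(o)\ge y_iw(K)$. If this outcome was not already counted, then $0<G^i(o)-P(o)\le y_i$, and its summand is at most $y_i/w(K)$. Hence
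$$\mathrm{KL}(P_S,Q_S^i)\le\eta^2\big(6\mu+y_i/w(K)\big).$$

The sum $\sum_{i\in I}p_iy_i$ is the probability of a click on an item of $I$ under the product law $p$. So $\sum_{i\in I}w(i)y_i\le1/\mu$ for every list. Average Theorem A.3 over $i\in I$ with weights $w(i)/W$:
$$d\le\tau\eta^2\Big(6\mu+\frac1{\mu\,w(K)W}\Big)=7\mu\eta^2\tau\le\frac{63\,\Delta_l^2\,\tau}{\sqrt{w(K)W}}.$$
Maximizing over $l$ gives $\tau\ge cdH_1$. ∎

### B.9 Proof of Corollary 4.4

Given an algorithm that is $\delta$-PAC on all laws, simulate it as follows. At each step, use a real user with probability $1/\gamma$, and otherwise report no click. This scales all weights by $1/\gamma$, so the new algorithm is also $\delta$-PAC on all laws.

On the product law with weights $\gamma w$, the new algorithm uses $\mathbb E_{P^\gamma}\mathcal T/\gamma$ real users in expectation. For that law, $\nu_i$ and $H_1$ are $1/\gamma$ times their values for $w$. Apply Theorem 4.3 and multiply by $\gamma$. ∎

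### B.10 Proof of Theorem 4.6

**Upper bound.** We have $\lambda\ge1$, and $r_0\le C\lambda$ whenever $\bar D_\ell\ne\emptyset$. By Lemma 5.4(a) and (c), we may take
$$a=(v/\epsilon^2)\min\{L,\ 20(\sqrt L+r_0^2L/K)\}.$$
By (B.2), these terms sum to at most $CH$. At most four sets $\bar F_\ell$ are nonempty, and each contributes at most $CH_1\le C\nu\sqrt L$. Apply Lemma 5.5.

**Lower bound.** Theorem 4.3 and (B.4) give $\tau\ge cd\nu(\sqrt L+L/K)$, which suffices if $\lambda<20$. Otherwise put
$$p=\min\{\lfloor\lambda/20\rfloor,\lfloor\sqrt K\rfloor\},\qquad h=K/p^2\ge1 .$$
Since $L/h\ge c\min\{L,\lambda^2L/K\}$, it suffices to prove $\tau\ge cd\nu L/h$.

*A polynomial.* Define $f$ as the cube of a normalized Fejér kernel:
$$f(K\sin^2\varphi)=\Big(\frac{\sin p\varphi}{p\sin\varphi}\Big)^6 .$$
This is a polynomial of degree $3(p-1)\le K$ with $f(0)=1$. On $(0,K]$ it satisfies $0\le f(y)\le\min\{1,(h/y)^3\}$, and $|f'|\le18/h$ by Theorem A.2.

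Put $\nabla_j=f(j+1)-f(j)$. Then $\nabla_j^2\le(18/h)\max\{f(j),f(j+1)\}$, and therefore
$$\sum_{j=0}^{K-1}\big[f(j)^2+(j+1)\nabla_j^2\big]\le Ch.\tag{B.5}$$
Write $f(y)=\sum_sc_s\binom ys$. The $c_s$ are forward differences of $f$ at $0$, so $c_0=1$ and $|c_s|\le2^s$.

*The alternatives.* Let $\chi_j=1-\mathbf 1\{j\in A\}/w(j)$. Under $P$ these variables are independent and centered, and $|\chi_j|\le1/w(j)\le2L^2$. Let $e_s$ be the elementary symmetric polynomial of degree $s$. For $i>K$, set
$$\psi_i=\sum_sc_s\,e_s\big((\chi_j)_{j\ne i}\big),\qquad\frac{dQ^i}{dP}=1+2\Delta\,\frac{\mathbf 1\{i\in A\}-w'}{w'(1-w')}\,\psi_i .$$
We have $|\psi_i|\le\sum_{s<3p}(4L^3)^s\le L^{15p}$ and $2\Delta/w'\le L^{4-\lambda}$. As $\lambda\ge20p$, the density lies in $[1/2,3/2]$.

The variable $\psi_i$ has mean $1$ and is independent of $\{i\in A\}$. So $Q^i$ is a probability law, the other items keep their weights, and item $i$ has weight $w'+2\Delta>w^*$. Thus $[K]$ is not optimal under $Q^i$.

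*The divergence.* Fix a list $S$ and an outcome $o$. Let $j$ be the number of items other than $i$ that are observed to be unattractive. These items have $\chi=1$, and unobserved items have conditional mean zero. Hence $\mathbb E_P[\psi_i\mid o]=f(j)$, unless an item $l\ne i$ is clicked. In that case it equals $f(j)+(1-1/w(l))\nabla_j$. Moreover,
$$\frac{Q^i(o)}{P(o)}-1=\begin{cases}0&\text{if $i$ is not observed,}\\ (2\Delta/w')\,f(j)&\text{if $i$ is clicked,}\\ -\dfrac{2\Delta}{1-w'}\,\mathbb E_P[\psi_i\mid o]&\text{if $i$ is observed and not clicked.}\end{cases}$$

A click on $l$ has probability at most $w(l)$. So if $t$ items precede $i$ in $S$,
$$\mathrm{KL}(P_S,Q_S^i)\le2\sum_oP(o)\Big(\frac{Q^i(o)}{P(o)}-1\Big)^2\le\frac{64\Delta^2}{w'}\Big[f(t)^2+w'+\sum_{j=t}^{K-2}\nabla_j^2\Big].$$
The divergence is zero if $i\notin S$, and each $t\in\{0,\dots,K-1\}$ occurs for at most one $i$. By (B.5) and $Kw'\le1\le h$,
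$$\sum_{i>K}\mathrm{KL}(P_S,Q^i_S)\le Ch/\nu\qquad\text{for every list }S.$$
Summing Theorem A.3 over $i>K$ gives $(L-K)d\le C\tau h/\nu$. Since $L-K\ge L/2$, this completes the proof. ∎
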